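# A cutting plane method that locates the Tikhonov–Browder solution of polyhedral variational inequalities with acute nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities on a polyhedron $\{x: Bx\le b\}$ with operator $Ax+\sum_j C_j^TH_j(C_jx)$. The matrices are integer, $A$ is positive semidefinite, and each $H_j$ is locally Lipschitz and *acute*: its increments make an angle bounded below $90^\circ$ with the increments of its argument. Nondecreasing scalar functions and strongly monotone Lipschitz maps are acute. Given bounds on the data and on the norm of the solution, we compute with high probability a point within distance $\delta$ of the solution selected by Tikhonov–Browder regularization. In exact real arithmetic, the cost is polynomial in the numbers of variables and constraints and in the logarithms of these bounds and of $1/\delta$. No strong monotonicity, growth condition or error bound is assumed for the operator. The method does not need to know the $C_j$ or the $H_j$, and it can be made deterministic when the $C_j$ are known. Its number of operator evaluations is optimal up to a factor polynomial in the numbers of variables and constraints.

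## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a continuous monotone map $F$, the variational inequality (VI) problem asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{P}$$
Tikhonov–Browder regularization replaces $F$ by $F_\varepsilon=F+\varepsilon M$, where $M$ is continuous and strongly monotone. For $\varepsilon>0$ the resulting problem $(\mathrm P_\varepsilon)$ has a unique solution $x^*_\varepsilon$. If the solution set $S$ of (P) is nonempty, then $x^*_\varepsilon$ converges, as $\varepsilon\downarrow0$, to the unique $x_0^*\in S$ with $\langle M(x_0^*),x-x_0^*\rangle\ge0$ for all $x\in S$ (see [1, 14]). For $M=I$ this is the solution of least norm.

Panicucci, Pappalardo and Passacantando [14] solve the regularized problems by descent on a gap function and prove that their iterates converge to $x_0^*$. They test the method on operators $Ax+H(x)$, where $A$ is skew-symmetric and each $H_i$ is a nondecreasing function of $x_i$ alone. Their theorem does not say how much work is needed to come within a given distance of $x_0^*$. Even in their test class, $x_\varepsilon^*$ may converge extremely slowly (Example 3.1), and a point with a tiny residual may be far from $S$.

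Known complexity results do not answer this question. Ellipsoid methods converge geometrically for strongly monotone problems [11], and they reduce a gap function geometrically for monotone ones [12]. Recent methods for hierarchical VIs estimate residuals and gaps [5]. Turning such estimates into distances requires an error bound, whose constants then enter the cost [4, 16]. For general problems in two or more variables, no fixed number of evaluations guarantees a small distance [13, 15].

The closest positive results known to us concern separable convex minimization. Hochbaum and Shanthikumar [7] approximate a minimizer in distance, with no growth condition, in time polynomial in $\log(1/\delta)$ and in the largest subdeterminant of the constraint matrix. See also [2] for approximating the optimal value and [3] for exact solution with quadratic costs. These results need a potential, which the operators of [14] do not have.

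In this paper we show that $x_0^*$, and $x_\varepsilon^*$ for every $\varepsilon\le1$, can be located at a polynomial cost that depends neither on $\varepsilon$ nor on how flat the operator is. This holds under assumptions (A1)–(A3) below. They cover the test class of [14] with rational $A$, and they allow nonlinearities that are neither separable nor gradients. Section 2 describes and analyzes the method. Section 3 gives examples and a lower bound.

Lowering the dimension by combining ellipsoids with lattice reduction is an idea of Grötschel, Lovász and Schrijver [6]. Our search for a thin direction is close to that of Jiang [8]. In those works the target is a rational point of known size. Here it is an arbitrary real point, and Proposition 3 takes the place of rationality.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $\theta\in(0,1]$, a map $H$ is *$\theta$-acute* on a set if, for all $s,t$ in the set,
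$$\langle H(s)-H(t),s-t\rangle\ge\theta\,\|H(s)-H(t)\|\,\|s-t\|.$$
Such maps are called $\delta$-monotone in [9]. Every nondecreasing scalar function is $1$-acute. A map that is strongly monotone with constant $\tau$ and Lipschitz with constant $L$ is $(\tau/L)$-acute. Multiplying a map by a positive number does not change $\theta$.

We use the following assumptions.

**(A1)** $X=\{x\in\mathbb R^n:Bx\le b\}$ is nonempty and
$$F(x)=Ax+\sum_{j=1}^pC_j^TH_j(C_jx).$$
The matrices $A,B,C_j$ are integer, and $A$ is positive semidefinite but not necessarily symmetric. The integer $\alpha\ge2$ bounds the norms of $[A\ \ B^T]$, $A+A^T$ and all $C_j$. The maps $H_j$ are everywhere defined, continuous and monotone. The map $M$ is continuous and strongly monotone on $\mathbb R^n$.

**(A2)** $\varepsilon\in[0,1]$, with $S\ne\emptyset$ if $\varepsilon=0$, and $\|x_\varepsilon^*\|<R$, where $R\ge1$.

**(A3)** Let $Y=\{x:\|x\|\le3R\}$. The map $M$ on $Y$, and each $H_j$ on $C_jY$, is $\theta$-acute and Lipschitz, with positive constants $L_0$ and $L_j$ respectively. The number $L\ge1$ bounds both $\|F(0)\|+\|M(0)\|$ and $L_0+\sum_{j\ge1}\|C_j\|^2L_j$.

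The algorithm receives $A,B,b,\varepsilon,\alpha,R,L,\theta$ and an accuracy $\delta\in(0,1/4]$. It can evaluate $F$ and $M$ exactly. An *operation* is a real arithmetic operation, a square root, a comparison or a uniform random draw.

## 2 A combined cutting plane and regularization method

The method first computes the value of the nonlinear part of $F_\varepsilon$ at the solution. This confines the solution and its multiplier to the vicinity of an affine space on which the skew part of $A$ cancels. The dimension of that space is then lowered one unit at a time.

Let $m$ be $n$ plus the number of rows of $B$. Put $Q=A+A^T$, $C_0=I$, $H_0=\varepsilon M$, $x^*=x^*_\varepsilon$ and
$$G(x)=F_\varepsilon(x)-Ax=\sum_{j=0}^pC_j^TH_j(C_jx).$$
We use the constants
$$K=(2^m\alpha)^m,\qquad D=2mK\alpha RL,\qquad \gamma=\frac\theta\alpha,\qquad \sigma=m^2+m\log\alpha+\log\frac{RL}{\theta\delta}.$$

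**Lemma 1.** *In a space of dimension at most $m$, take linearly independent integer vectors of norm at most $2^m\alpha$. Each has distance at least $1/K$ from the span of the others.*

*Proof.* The squared distance is a quotient of two Gram determinants. The numerator is a positive integer. The denominator is at most $K^2$ by Hadamard's inequality. ∎

Since $X$ is polyhedral, there is a multiplier $\lambda^*$ with
$$F_\varepsilon(x^*)+B^T\lambda^*=0,\qquad Bx^*\le b,\qquad\lambda^*\ge0,\qquad\langle\lambda^*,b-Bx^*\rangle=0.\tag1$$
We fix one pair $z^*=(x^*,\lambda^*)\in\mathbb R^m$ as follows.

If $\varepsilon>0$, Carathéodory's theorem lets us take $\lambda^*$ supported on linearly independent rows of $B$. Lemma 1 gives $\lambda_i^*\le K\|F_\varepsilon(x^*)\|\le2K\alpha RL$, so $\|z^*\|\le D$.

If $\varepsilon=0$, then (A2) also holds for every small regularization parameter $\eta>0$. The previous case gives pairs $z^*_\eta$ of norm at most $D$. We let $z^*$ be their limit along a sequence $\eta\downarrow0$. Again (1) holds and $\|z^*\|\le D$.

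We also recall the shallow-cut ellipsoid update [6, Section 3.3]. Let $E=\{o+P\xi:\|\xi\|\le1\}$ be a full-dimensional ellipsoid in an affine space of dimension $l\le m$. Let $z\in o+(E-o)/(2m)$, and let $\ell$ be a linear function that is not constant on $E$. Polynomially many operations produce an ellipsoid $E'$ with
$$E'\supseteq\{y\in E:\ell(y)\le\ell(z)\},\qquad \operatorname{vol}E'\le e^{-1/(16m)}\operatorname{vol}E.\tag2$$
Indeed, the volume ratio for a cut of depth $-1/(2l)$ is $3/4$ if $l=1$, and otherwise it is
$$\Big(1+\frac{3}{4(l^2-1)}\Big)^{(l-1)/2}\Big(1-\frac1{2l+2}\Big)\le e^{-1/(8l+8)}.$$
The update multiplies $\|P\|$ by at most 2.

**Proposition 2.** *Assume (A1)–(A3) and let $0<\rho\le1$. A vector $g$ with $\|g-G(x^*)\|\le\rho$ can be computed with $O(m^2\log(D/(\theta\rho)))$ evaluations and ellipsoid updates.*

*Proof.* For $x\in Y$ put $h_j=H_j(C_jx)-H_j(C_jx^*)$. By (A3), $\langle h_j,C_j(x-x^*)\rangle\ge\theta\|h_j\|^2/L_j$. Summing over $j$ and using the Cauchy–Schwarz inequality and $A\succeq0$, we get
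$$\langle F_\varepsilon(x)-F_\varepsilon(x^*),x-x^*\rangle\ge\frac\theta L\|G(x)-G(x^*)\|^2.$$

Let $\Pi$ be the projection onto the ball of radius $R$ about the origin. Define
$$\mu=\frac{\theta\rho^2}{LD^2},\qquad \Phi(x)=F_\varepsilon(x)+\mu x+\frac1\mu\big[B^T(Bx-b)_++x-\Pi(x)\big].$$
With $v=(Bx-b)_+$, conditions (1) give
$$\langle F_\varepsilon(x^*)+\mu^{-1}B^Tv,\,x-x^*\rangle\ge-\|\lambda^*\|\|v\|+\mu^{-1}\|v\|^2\ge-\tfrac14\mu\|\lambda^*\|^2.$$
Also $\langle x,x-x^*\rangle\ge-\|x^*\|^2/4$ and $\langle x-\Pi(x),x-x^*\rangle\ge(\|x\|-R)_+^2$. Hence, on $Y$,
$$\langle\Phi(x),x-x^*\rangle\ge\frac\theta L\|G(x)-G(x^*)\|^2+\frac{(\|x\|-R)_+^2}{\mu}-\frac{\mu D^2}4.\tag3$$
The right side is positive when $\|x\|=2R$. So the solution $\hat x$ of the VI for $\Phi$ on the ball of radius $2R$ is interior, and $\Phi(\hat x)=0$. On $Y$ the map $\Phi$ is strongly monotone with constant $\mu$ and Lipschitz with constant $\alpha+L+\mu+(\alpha^2+1)/\mu\le D/\mu$.

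Apply (2) repeatedly, starting from $Y$ and cutting at the current centre $x$. If $x\notin Y$, use the normal $x$. If $x\in Y$ and $\|\Phi(x)\|>\mu$, use the normal $\Phi(x)$. In the second case
$$\langle\Phi(x),x-\hat x\rangle\ge\mu\|x-\hat x\|^2\ge\frac{\mu^3}{D^2}\|\Phi(x)\|^2>\frac{\mu^4}{D^2}\|\Phi(x)\|.$$
Both kinds of cut therefore retain the ball of radius $\mu^4/D^2$ about $\hat x$. Comparing volumes, we reach within the stated number of steps a point $x\in Y$ with $\|\Phi(x)\|\le\mu$. There (3) yields
$$\frac\theta L\|G(x)-G(x^*)\|^2\le4R\mu+\tfrac14\mu D^2\le\mu D^2.$$
Thus $g=F_\varepsilon(x)-Ax$ has the required accuracy. ∎

Now let $Z\subseteq\mathbb R^m$ be an affine space whose direction space $V$ is contained in
$$W=\{d=(d_x,d_\lambda):Ad_x+B^Td_\lambda=0\}.$$
A vector $c$ is *free* if $\langle c,\cdot\rangle$ is not constant on $Z$. The *test vectors* are the coordinate vectors of $\mathbb R^m$ and the rows of $Q$, $B$ and the $C_j$, padded with zeros. They are integer vectors of norm at most $\alpha$. A point $z\in Z$ is *$r$-separated* if $|\langle c,z-z^*\rangle|>r$ for every free test vector $c$.

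The *cut* at $z=(x,\lambda)\in Z$ is the linear function given by the first applicable rule.

(a) If $\|x\|>2R$, take $\ell(d)=\langle x,d_x\rangle$.

(b) If $B_ix>b_i$ for a free row $B_i$, take $\ell(d)=B_id_x$.

(c) If $\lambda_i<0$ for a free coordinate $\lambda_i$, take $\ell(d)=-(d_\lambda)_i$.

(d) Otherwise take
$$\ell(d)=\langle F_\varepsilon(x),d_x\rangle+\langle b-Bx,d_\lambda\rangle.\tag4$$
If (4) vanishes on $V$, take $\ell(d)=\langle M(x),d_x\rangle$ instead.

These rules do not use the decomposition of $F$. The next result is the key to the method: the cut at a separated point retains a whole ball, whose radius does not depend on the size of the increments of the $H_j$.

**Proposition 3.** *Assume (A1)–(A3) and let $0<r\le1$. Suppose that $x$ is not constant on $Z$ and that*
$$U=\{y\in Z:\|y-z^*\|<\gamma r\}$$
*is nonempty. If $z\in Z$ is $r$-separated, then its cut $\ell$ does not vanish on $V$, and $\ell(y)\le\ell(z)$ for all $y\in U$.*

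*Proof.* Fix $y\in U$ and write $d=z-y=(z-z^*)-e$, where $\|e\|<\gamma r$. Since $\alpha\gamma\le1$, the numbers $\langle c,d\rangle$ and $\langle c,z-z^*\rangle$ have the same nonzero sign for every free test vector $c$. This gives $\ell(d)>0$ in cases (b) and (c). In case (a), $\ell(d)>0$ because $\|y_x\|<2R<\|x\|$.

Consider case (d) with $\varepsilon>0$. By (1) and $B^Td_\lambda=-Ad_x$, expression (4) equals
$$\langle Q(x-x^*),d_x\rangle+\sum_{j=0}^p\langle h_j,C_jd_x\rangle-\langle\lambda^*,Bd_x\rangle+\langle b-Bx^*,d_\lambda\rangle,\tag5$$
where $h_j=H_j(C_jx)-H_j(C_jx^*)$. We show that every term is nonnegative.

If no row of $Q$ is free, then $Qd_x=0$ and the first term vanishes. Otherwise $v=Q(x-x^*)$ has norm greater than $r$. Since $0\preceq Q\preceq\alpha I$, the first term is at least $\|v\|(\|v\|/\alpha-\|e\|)\ge0$.

If no row of $C_j$ is free, the $j$-th summand vanishes. Otherwise $\|C_j(x-x^*)\|>r$, and acuteness gives
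$$\langle h_j,C_jd_x\rangle\ge\|h_j\|\big(\theta\|C_j(x-x^*)\|-\alpha\|e\|\big),$$
where the bracket is positive. Some row of $C_0=I$ is free, so $x\neq x^*$. As $M$ is injective, $h_0\ne0$, and the summand with $j=0$ is strictly positive.

If $B_i$ is free and $\lambda^*_i>0$, then $B_ix\le b_i=B_ix^*$, so $B_id_x<0$. If the coordinate $\lambda_i$ is free and $B_ix^*<b_i$, then $\lambda_i\ge0=\lambda_i^*$, so $(d_\lambda)_i>0$. All other contributions to the last two terms of (5) are zero. Hence (4) is positive at $d$.

Finally, consider case (d) with $\varepsilon=0$. The hypotheses on $y$ and $z$ consist of finitely many strict inequalities. They therefore hold with $z^*_\eta$ in place of $z^*$, for all small $\eta$ in the sequence defining $z^*$. The case just proved, applied to $(\mathrm P_\eta)$, gives
$$\langle F(x),d_x\rangle+\langle b-Bx,d_\lambda\rangle+\eta\langle M(x),d_x\rangle>0.$$
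Letting $\eta\downarrow0$ shows that (4) is nonnegative at $d$. If (4) vanishes on $V$, the same inequality shows that $\langle M(x),d_x\rangle>0$. ∎

So an ellipsoid cannot keep shrinking while the trial points are separated. A random trial point is very likely to be separated unless the ellipsoid is thin along a free test vector. In that event lattice reduction finds some thin integer direction, and we can fix it.

For a positive integer $T$ define
$$\Gamma=\frac{2m^4(3\alpha)^mT}{\delta},\qquad\beta=\frac{2^{m+2}K\Gamma}{\gamma},\qquad r_k=\delta\beta^{k-m}\quad(0\le k\le m).$$
Let $T$ be the least power of two such that
$$2^T>\big(4D/(\gamma r_0)\big)^{16m^2}.\tag6$$
The logarithm of the right side is $O(m^3(\sigma+\log T))$. Hence $T=O(m^3\sigma)$ and $\log(1/r_0)=O(m\sigma)$.

**Algorithm**

**0.** (Initial step) Compute $g$ by Proposition 2 with $\rho=\gamma r_0/(2mK)$. Choose a maximal linearly independent set of rows $a_i$, $i\in I$, of $[A\ \ B^T]$. Set $Z=\{z:\langle a_i,z\rangle=-g_i,\ i\in I\}$ and $k=0$.

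**1.** (Search for a thin direction)

- **1a.** (Stopping criterion) If $x$ is constant on $Z$, output its value. Otherwise let $E$ be the ball in $Z$ of radius $2D$ about the least-norm point of $Z$.

- **1b.** (Basis reduction) Write $E=\{o+P\xi:\|\xi\|\le1\}$ and put
$$\varphi(c)=\frac{\|P^Tc\|^2}{(\Gamma r_k)^2}+\frac{\|c\|^2}{\alpha^2}.$$
Choose a rational quadratic form $\tilde\varphi$ with $\varphi\le\tilde\varphi\le2\varphi$. Compute a basis of $\mathbb Z^m$ that is reduced for $\tilde\varphi$ in the sense of [10]. If some basis vector $c$ is free and $\varphi(c)\le4^m$, go to step 2.

- **1c.** (Trial point) Draw $\xi$ uniformly from $[-1,1]^{\dim Z}$. Compute the cut $\ell$ at $z=o+P\xi/(2m^2)$.

- **1d.** (Update of $E$) If $\ell$ vanishes on $V$, stop with failure. Otherwise update $E$ by (2). If this is the $T$-th update since step 1a, stop with failure. Otherwise return to step 1b.

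**2.** (Update of $Z$) Replace $Z$ by $\{y\in Z:\langle c,y-o\rangle=0\}$, increase $k$ by one, and return to step 1.

**Theorem 4.** *Assume (A1)–(A3). With probability at least $1-\delta$, the algorithm outputs a point $x$ with*
$$\|x-x_\varepsilon^*\|\le\delta.$$
*It uses $O(m^4\sigma)$ evaluations of $F$ and $M$, and a number of further operations polynomial in $m$ and $\sigma$. These bounds are the same for all $\varepsilon\in[0,1]$.*

*Proof.* *Cost.* Step 2 lowers $\dim Z$ by one, so $k\le m$ and there are at most $mT$ trial points. Step 0 takes $O(m^3\sigma)$ evaluations. The eigenvalues of $\varphi$ are at least $\alpha^{-2}$, and $\|P\|\le2^{T+1}D$. Thus a form $\tilde\varphi$ of polynomial encoding length can be found by bisection on the matrix entries, and basis reduction takes polynomial time [10].

*Widths at step 1c.* We claim that, whenever step 1c is reached,
$$\|P^Tc\|>\Gamma r_k\quad\text{for every free test vector }c.\tag7$$
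Otherwise some free integer vector $c$ has $\tilde\varphi(c)\le4$. Write $c=\sum_{i\le l}n_iv_i$ in the reduced basis, with $n_l\ne0$. Let $v_l^\perp$ be the $l$-th Gram–Schmidt vector for $\tilde\varphi$. A reduced basis satisfies $\tilde\varphi(v_i)\le2^{l-1}\tilde\varphi(v_l^\perp)$ for $i\le l$ [10, (1.7)]. Also $\tilde\varphi(v_l^\perp)\le\tilde\varphi(c)$, since $n_l$ is a nonzero integer. Hence $\varphi(v_i)\le2^{m+1}\le4^m$ for all $i\le l$. One of these vectors is free because $c$ is. The algorithm would then have gone to step 2, which proves (7).

*Separation.* Condition on the history before a trial point, and let $c$ be a free test vector. By (7), some entry of $P^Tc$ exceeds $\Gamma r_k/m$ in absolute value. Given the other entries of $\xi$, the number $\langle c,z\rangle$ is uniform on an interval of length at least $\Gamma r_k/m^3$. Therefore
$$\Pr\big(|\langle c,z-z^*\rangle|\le r_k\big)\le 2m^3/\Gamma.$$
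There are at most $(3\alpha)^m$ distinct test vectors and $mT$ trial points. With probability at least $1-\delta$, every trial point is thus $r_k$-separated, for the value of $k$ at which it is drawn. Assume from now on that this happens.

*Accuracy.* We prove by induction that at step 1a
$$\operatorname{dist}(z^*,Z)\le\gamma r_k/2.\tag8$$
For $k=0$, (1) gives $|\langle a_i,z^*\rangle+g_i|\le\rho$. By Lemma 1, each of these errors can be corrected by a move of length at most $K\rho$ that leaves the others unchanged. So the distance is at most $mK\rho=\gamma r_0/2$. Moreover $V=W$ initially, and $V\subseteq W$ afterwards.

Suppose that (8) holds and that $x$ is not constant on $Z$. Let $\tilde z$ be the projection of $z^*$ onto $Z$, and let $U$ be as in Proposition 3 with $r=r_k$. The set $U$ contains the open ball in $Z$ of radius $\gamma r_k/2$ about $\tilde z$. It lies in the initial ellipsoid because $\|z^*\|\le D$. By Proposition 3, no cut vanishes on $V$, and all later ellipsoids contain $U$.

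The volume of $E$ therefore remains at least $(\gamma r_0/(4D))^m$ times its initial value. By (2) and (6), fewer than $T$ updates occur, so step 2 is reached.

At that moment $\|c\|\le2^m\alpha$ and $|\langle c,\tilde z-o\rangle|\le\|P^Tc\|\le2^m\Gamma r_k$. The space $V^\perp$ is spanned by the $a_i$ and the vectors chosen at earlier executions of step 2. By Lemma 1, the projection of $c$ onto $V$ has norm at least $1/K$. Moving $\tilde z$ along this projection, we find that the new affine space has distance at most
$$\gamma r_k/2+2^mK\Gamma r_k\le2^{m+1}K\Gamma r_k=\gamma r_{k+1}/2$$
from $z^*$. This proves (8).

At termination $x$ is constant on $Z$, so (8) gives $\|x-x^*\|\le r_k\le\delta$. ∎

**Theorem 5.** *Assume (A1)–(A3), suppose that the matrices $C_j$ are also given, and let $N$ be the number of test vectors. A point within distance $\delta$ of $x^*_\varepsilon$ can be computed deterministically, with $O(m^5N(\sigma+N))$ evaluations of $F$ and $M$ and a number of operations polynomial in $m,N,\sigma$.*

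*Proof.* Run the algorithm $J=2mN+1$ times, with $\delta/n$ in place of $\delta$ and with $\Gamma=16m3^NNJT$. Condition (6) now gives $T=O(m^3(\sigma+N))$. In step 1b, go to step 2 if some free test vector has $\|P^Tc\|\le\Gamma r_k$. Then (7) still holds at step 1c, which we modify as follows.

List the free test vectors as $c_1,c_2,\dots$, and take $d^i\in E-o$ with $\langle c_i,d^i\rangle=\|P^Tc_i\|$. Form $d=\sum_i\pm3^{-i}d^i$. Choose the signs successively, so that the inner products of $c_i$ with the $i$-th term and with the sum of the earlier terms do not have opposite signs. Then $d\in(E-o)/2$ and
$$|\langle c_i,d\rangle|\ge\Big(3^{-i}-\sum_{l>i}3^{-l}\Big)\|P^Tc_i\|>\tfrac12\,3^{-N}\Gamma r_k.$$

Choose $z=o+sd/m$, with $s\in[0,1]$, so that $|\langle c_i,z-z'\rangle|>2r_k$ for every $i$ and every earlier trial point $z'$ that was generated with the same $k$ in any run. There are at most $NJT$ pairs $(i,z')$. Each excludes an interval of values of $s$ of length at most $8m3^N/\Gamma$. The total length is at most $1/2$, so an admissible $s$ is found by sorting the endpoints.

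For each $k$ and each test vector $c$, at most one trial point over all runs can now fail to be $r_k$-separated on account of $c$. Hence at most $mN$ runs contain a point that is not separated. By the accuracy part of the proof of Theorem 4, each of the other runs returns a point within $\delta/n$ of $x^*$. These runs are a strict majority. Let failed runs return $0$, and output the coordinatewise median. ∎

**Remark 6.** If $A$ is symmetric, the multipliers and Proposition 2 can be omitted. Take $m=n$ and $D=R$, start from $Z=\mathbb R^n$, and replace (4) by $\langle F_\varepsilon(x),d\rangle$. Identity (5) then holds with $Q/2$ in place of $Q$ and without its last term, and the proofs are unchanged. In this case neither Lipschitz continuity nor $L$ is needed, and the randomized method does not need to know $A$.

**Remark 7.** Exact evaluations cannot be replaced by evaluations with a fixed absolute error. The constant operators $\eta$ and $-\eta$ on $[-1,1]$ have solutions at distance 2, however small $\eta>0$ is.

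## 3 Examples and a lower bound

**Example 3.1.** The test class of [14] has $X=[1,\infty)^n$, $M=I$ and $F(x)=Ax+H(x)$. Here $A$ is skew-symmetric, and each $H_i$ is locally Lipschitz and nondecreasing on $[1,\infty)$. Extend $H_i$ by a constant to the left of 1. If $A$ is integer and the problem is solvable, then (A1)–(A3) hold with $\theta=1$ and $m=2n$. A rational $A$ is handled by clearing denominators. Given $R$ and $L$, Theorem 5 locates the least-norm solution in a number of operations polynomial in $n$ and $\log(\alpha RL/\delta)$.

Following the regularization path gives no such bound. Take $n=1$, $A=0$ and
$$H(s)=\operatorname{sign}(s-2)\,e^{-1/(s-2)^2},\qquad H(2)=0.$$
Then $x_0^*=2$, but $2-x_\varepsilon^*\ge(\ln(1/\varepsilon))^{-1/2}$ for small $\varepsilon$. The schedule $\varepsilon_k=10^{-k}$ used in [14] needs $k\ge\delta^{-2}/\ln10$ before $x^*_{\varepsilon_k}$ is within $\delta$ of $x_0^*$. Flatter functions make this number arbitrarily large.

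**Example 3.2.** For $q\ge2$ and $\kappa>0$, the map $H(t)=\kappa\|t\|^{q-2}t$ is $1/(q-1)$-acute in every dimension. Indeed, its mean Jacobian along a segment is symmetric and lies between $aI$ and $(q-1)aI$ for some $a\ge0$. Theorem 4 allows any number of such terms, together with scalar terms, nonsymmetric strongly monotone terms and a skew linear part. Making some of the nonlinear terms arbitrarily small does not increase the bound, as long as (A2) continues to hold.

For fixed $m$, Theorem 4 uses $O(\log(\alpha RL/(\theta\delta)))$ evaluations. We now show that this is optimal.

**Theorem 8.** *Let $n\ge3$, $\alpha\ge2$, $R\ge2$, $L\ge10$, $\theta\le1$ and $\delta\le1/4$. Consider the problems satisfying (A1)–(A3) with $X=\mathbb R^n$, $M=I$ and $\varepsilon=0$. Suppose that a randomized algorithm comes within $\delta$ of $x_0^*$ with probability at least $3/4$ on each of them. Then it needs $\Omega(\log(\alpha RL/(\theta\delta)))$ evaluations of $F$ in the worst case, even if it is given the $C_j$.*

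*Proof.* Fix an integer $\nu\ge1$, put $h=4^{-\nu}$, and let $s_1,\dots,s_\nu,\tau$ be independent uniform signs. For $0\le k\le\nu$ define
$$u_k=\sum_{i\le k}s_i4^{-i},\qquad I_k=(u_k-4^{-k},u_k+4^{-k}),$$
and put $u=u_\nu$. The intervals are nested, and the two possible choices of $I_k$ inside $I_{k-1}$ are disjoint.

Let $f(s)=s$ outside $I_0$. Let $f$ equal $-4^{-k}$ and $4^{-k}$ at the left and right endpoints of $I_k$, and interpolate linearly. The slopes of $f$ lie in $[3/4,3/2]$, and $f(s)=s-u$ on $I_\nu$. Put $\psi(s)=(1-|s-u|/h)_+$. We use four families, padded with coordinates on which $F$ vanishes.

(i) Take $A=0$ and the single term
$$F(x)=\big(f(x_1),\ h^2(x_2-\tau\psi(x_1))\big).$$
This map is 2-Lipschitz. For $d=x-y$,
$$\langle F(x)-F(y),d\rangle\ge\tfrac34d_1^2+h^2d_2^2-h|d_1d_2|\ge\tfrac14h^2\|d\|^2,$$
so it is $h^2/8$-acute. The solution is $(u,\tau)$.

(ii) Take
$$F(x)=\Big(\frac{f(x_1)}h+\frac{\tau\psi(x_1)}2-x_3,\ \ \frac{f(x_2)}h-\frac{\tau\psi(x_2)}2+x_3,\ \ x_1-x_2\Big).$$
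This is a skew linear map plus two nondecreasing scalar terms, and (A3) holds with $L=5/h$. The solution is $(u,u,\tau/2)$.

(iii) Take $A=0$, $C_1=(1,0)$, $C_2=(1/h,1)$, $H_1=f$ and
$$H_2(t)=hf(ht)+\tfrac12\tau h^2\psi(ht).$$
Here $\alpha=2/h$ suffices. The solution is $(u,-\tau/3)$.

(iv) Take $F(x)=f(x/R)$ on $\mathbb R$. The solution is $Ru$.

These families satisfy the assumptions when, respectively, $\theta\le h^2/8$, $L\ge5/h$, $\alpha\ge2/h$, and always. In (i)–(iii), changing $\tau$ moves the solution by more than $2\delta$. In (iv), changing $s_\nu$ does so if $\delta<Rh$.

An evaluation of $F$ inspects $f$ and $\psi$ at no more than two points. When a point $s$ is inspected, reveal the signs $s_1,s_2,\dots$ in order until an index $k$ with $s\notin I_k$ is reached, or until $s_\nu$ is revealed. Each newly revealed sign ends this process with probability at least $1/2$. So $J$ evaluations reveal at most $4J$ signs in expectation, and they reveal $s_\nu$ with probability at most $4J/\nu$.

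If $s_\nu$ is not revealed, all answers are independent of $s_\nu$ and $\tau$, and the success probability is at most $1/2$. Overall it is therefore at most $1/2+2J/\nu$, which forces $J\ge\nu/8$.

Taking the largest admissible $\nu$ in each family gives lower bounds of order $\log(1/\theta)$, $\log L$, $\log\alpha$ and $\log(R/\delta)$, up to additive constants. Family (iv) always admits $\nu=1$. The largest of the four bounds proves the claim. ∎

In family (i), the map $F-(h^2/4)I$ is still monotone. So for general monotone Lipschitz operators in the plane, locating $x_\varepsilon^*$ within $1/4$ costs $\Omega(\log(1/\varepsilon))$ evaluations, and there is no uniform bound for $x_0^*$. Acuteness therefore cannot be weakened to monotonicity in Theorem 4. Family (ii) shows that the independence of $L$ in Remark 6 fails for skew-symmetric $A$.

## 4 Conclusions

For polyhedral VIs with integer matrices and acute Lipschitz nonlinearities, the Tikhonov–Browder solution can be approximated in distance with polynomially many exact real operations, given the bounds in (A1)–(A3). The cost does not depend on an error bound constant or on the regularization parameter, and the decomposition of the nonlinear part need not be known. The number of evaluations is optimal up to a factor polynomial in $m$. These are complexity results: we have not optimized the powers of $m$ or tested the method numerically.
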